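\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cW}{{\mathcal W}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
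\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Watermarks under Synonym Substitution\\
via Maximal Coupling with Two Green Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal coupling watermark is unbiased for every choice of its green list. We ask how the list should be chosen when a user may replace every token by a synonym, and whether the detector should use the same list as the decoder. Synonyms are the edges of an arbitrary graph on $V$ tokens. We assume that each next-token distribution puts mass at least $\Delta$ at distance at least $D$ from every token it can produce, and that a fraction $1-\eps$ of the text is also overwritten. For every graph and $\eps\le1/2$, the best unbiased watermark with a model-agnostic detector needs $\log(1/\alpha)/(\eps^2\Delta\kappa^2)$ tokens to reach error $\alpha$, up to an absolute constant, where $\kappa$ is the value of a semidefinite program. Maximal coupling with two different green lists attains this length. For $D\in\{2k+1,2k+2\}$ and every $\eps$, the worst graph costs a factor of exact order $V^{1/k}$. The detection boundary therefore moves from $2p+q=1$ to $2p+q+v/k=1$ when $V=n^v$. With a single shared list, however it is chosen, the original scheme can lose all of its power.
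\end{abstract}

\section{Introduction}
\label{sec:intro}

Watermarking lets the provider of a large language model (LLM) recognize its own output. The provider correlates the sampled tokens with a secret key, and a detector holding the key tests for that correlation \citep{aaronson,kirchenbauer,christ}. The watermark should leave the distribution of the text unchanged, the detector should need neither the model nor the prompt, and detection should survive editing \citep{kuditipudi}. One of the cheapest edits is to replace words by their synonyms.

We start from the watermark of \citet{xie}. Let $\cW$ be a vocabulary of $V$ tokens and $\bm P_t$ the next-token-prediction (NTP) distribution at step $t$. The key supplies a green list $\cG_t\subseteq\cW$ and a coin $\zeta_t\sim U[0,1]$. Maximal coupling of $\bm P_t$ with its restriction to $\cG_t$ gives the decoder
\begin{equation}
\label{eq:decoder}
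w_t\sim \bm P_t(\,\cdot\mid\cG_t)\ \text{ if }\zeta_t\le P_{t,\cG_t},
\qquad
w_t\sim \bm P_t(\,\cdot\mid\cW\setminus\cG_t)\ \text{ otherwise},
\end{equation}
where $P_{t,\cG_t}$ is the total probability of the green tokens. The detector records $\zeta_t$ for a green token and $1-\zeta_t$ for a red one. Suppose that a fraction $n^{-p}$ of the $n$ tokens escapes editing and that $1-P_{t,\cG_t}\asymp n^{-q}$. \citet{xie} find the detection boundary $2p+q=1$, and they show that higher criticism (HC) reaches it without knowing the NTP distributions.

That analysis treats a substituted token as pure noise, so it promises nothing once every token has been substituted. A synonym, however, still says something about the token it replaced. The decoder also has an unused degree of freedom: \eqref{eq:decoder} is unbiased for \emph{every} list, and the null distribution of the recorded values does not depend on the detector's list at all. Nothing forces the two lists to be uniformly random, or even to be equal. Can they be chosen so that the watermark survives the replacement of every token? How does the best choice compare with all other watermarks?

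If synonymy were an equivalence relation, it would be enough to give each class one color. But a short chain of synonyms can join unrelated words, so we model synonymy by an arbitrary graph $\Gamma$ on $\cW$ and consider the following hypotheses.
\begin{enumerate}
\item[$H_0$:] the received text is independent of the key.
\item[$H_1^{(\mathrm{syn})}$:] the text is watermarked, the user replaces any number of its tokens by neighbors in $\Gamma$, and each token is then overwritten with probability $1-\eps$.
\end{enumerate}
Detection requires the model to have choices that are more than synonyms of each other. We call two tokens \emph{rivals} if their distance in $\Gamma$ is at least $D$, and we assume that every token in the support of $\bm P_t$ has rivals of total probability at least $\Delta$. The answer is governed by a number $\kappa=\kappa(\Gamma,D)$, the \emph{margin}, which is defined in Section~\ref{sec:prelim}.

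\begin{theorem}[Informal]
\leavevmode
\begin{enumerate}
\item On every graph, maximal coupling with two lists is detectable from $O(1/(\eps^2\Delta\kappa^2))$ tokens. If $\eps\le1/2$, no unbiased watermark improves on this by more than an absolute constant.
\item Fix $k\ge1$ and $D\in\{2k+1,2k+2\}$. For every $\eps$, the optimal length on the worst graph is of order $V^{1/k}/(\eps^2\Delta)$. With $\eps=n^{-p}$, $\Delta=n^{-q}$ and $V=n^v$, the detection boundary is $2p+q+v/k=1$, and HC attains it.
\item If \eqref{eq:decoder} and the detector share one list, synonym substitution can reduce the power of the sum test and of HC to their size, at every text length. With two lists, the same decoder and the same tests succeed on every graph.
\end{enumerate}
\end{theorem}

On the models used in our lower bounds, a detector that knows the NTP distributions needs only $O(1/(\eps^2\Delta))$ tokens. Not knowing the model leaves the boundary of \citet{xie} unchanged, but under synonym substitution it can cost a power of the vocabulary size.

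\noindent\textbf{Our Contributions.} We determine the optimal text length for model-agnostic detection on an arbitrary synonym graph, and we show that green lists and a coin achieve it. The closest earlier optimality results concern unedited text \citep{lattimore}, treat edited tokens as noise \citep{xie,lirobust}, or let the key depend on the model \citep{huang,pasa}. Our lower bounds allow any key and any generator, including one that plans the whole text in advance. Our upper bounds allow the user to read the whole text before editing it.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Synonym Graphs.} Let $d$ be the distance in $\Gamma$, with $d=\infty$ between components. Write $B(a,j)=\{x:d(a,x)\le j\}$ and $N(a)=B(a,1)$. A \emph{synonym map} is a function $e:\cW\to\cW$ with $e(a)\in N(a)$ for all $a$. Throughout, $D\ge3$, at least one pair of rivals exists, $0<\Delta\le1/2$ and $0<\eps\le1$. We exclude $D\le2$ because two tokens at distance at most $2$ can be edited to the same token.

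\begin{definition}
For a distribution $\bm P$, let $r(a)=\sum_{b:\,d(a,b)\ge D}P_b$. We call $\bm P$ \textbf{spread} if $r(a)\ge\Delta$ whenever $P_a>0$. A model is a map from prefixes $w_{1:t-1}$ to NTP distributions $\bm P_t$, with the prompt regarded as part of the model. It is spread if all of its NTP distributions are.
\end{definition}

If $\Gamma$ has no edges, this is the condition $\max_wP_w\le1-\Delta$ of \citet{liframework}.

\noindent\textbf{The Margin.} We assign a unit vector $v_x$ to each token and a unit vector $u_{ab}$ to each ordered pair of rivals, all in a common Euclidean space.

\begin{definition}
\label{def:margin}
The \textbf{margin} $\kappa$ is the largest number for which such vectors can satisfy
\begin{equation}
\label{eq:margin}
\ip{u_{ab}}{v_x-v_{x'}}\ge\kappa
\qquad\text{for all rivals }a,b\text{ and all }x\in N(a),\ x'\in N(b).
\end{equation}
\end{definition}

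This is a semidefinite program in the Gram matrix of the vectors. For fixed $(v_x)$, the best $u_{ab}$ achieves the distance between the convex hulls of $\{v_x:x\in N(a)\}$ and $\{v_x:x\in N(b)\}$, provided these hulls are disjoint. Always $\kappa\le2$. Orthonormal $v_x$ give $\kappa^2\ge2/\max_a|N(a)|>0$. If $\Gamma$ is a disjoint union of cliques, one basis vector per clique gives $\kappa\ge\sqrt2$.

\noindent\textbf{Random Hyperplanes.} Following \citet{gw} and \citet{charikar}, we turn vectors into lists by cutting with a random hyperplane. If $g$ is a standard Gaussian vector and $u,v$ are unit vectors, then
\begin{equation}
\label{eq:arcsin}
\E\big[\sgn\ip gu\,\sgn\ip gv\big]=\tfrac2\pi\arcsin\ip uv .
\end{equation}
Semantic watermarks apply this device to a given embedding \citep{hou,yossef}. Here the embedding is the quantity being optimized. Appendix~\ref{app:related} discusses related work further.

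\section{Watermarking Scheme via Two Green Lists}
\label{sec:scheme}

\textbf{Setup.} A \emph{watermark} of length $n$ has three parts: a key $\xi$ whose law does not depend on the model, a randomized generator that produces $w_{1:n}$ from $\xi$ and a full description of the model, and a detector that sees only $\xi$ and the received text $\tilde w_{1:n}$. All three may depend on $\Gamma,D,\Delta,\eps$ and $n$. The watermark is \emph{unbiased} if, averaged over $\xi$, the text $w_{1:n}$ has the law given by the model.

An \emph{editor} acts in two steps. First, knowing the model and $w_{1:n}$ but not the key, it replaces each $w_t$ by an element of $N(w_t)$, using any randomized rule. Second, each position $t$ is independently overwritten with probability $1-\eps$ by a filler token $w^\circ_t$. The filler text is arbitrary, but independent of all the other randomness. The second step is the random substitution of \citet{xie}, and $\eps=1$ is pure synonym substitution.

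The type I error is the largest rejection probability over fixed texts. The type II error is the largest acceptance probability over spread models and editors. We write $n^*(\alpha)$ for the least $n$ at which some unbiased watermark has both errors at most $\alpha$. Proofs not given in this section are in the Appendix.

\subsection{Decoding}

Fix vectors satisfying \eqref{eq:margin}. The key consists of i.i.d.\ pairs $\xi_t=(g_t,\zeta_t)$, where $g_t$ is a standard Gaussian vector and $\zeta_t$ is an independent uniform coin. Algorithm~\ref{alg:decode} first uses private randomness to narrow $\bm P_t$ down to two rivals. It then chooses between them by maximal coupling.

\begin{algorithm}[ht]
\caption{Decoding One Token}
\label{alg:decode}
\begin{algorithmic}
\STATE \textbf{Input:} NTP distribution $\bm P$, key $(g,\zeta)$
\STATE \textbf{Output:} Token $w$
\STATE Sample $a\sim\bm P$. If $r(a)=0$, \textbf{return} $a$.
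\STATE Sample $b$ from $\bm P$ conditioned on being a rival of $a$.
\STATE Define $\bm R$ on $\{a,b\}$ by $R_a=r(b)/(r(a)+r(b))$ and $R_b=1-R_a$.
\STATE Set $\cG=\{a\}$ if $\ip g{u_{ab}}>0$, and $\cG=\{b\}$ otherwise.
\STATE \textbf{return} the token sampled by \eqref{eq:decoder} from $\bm R$ with list $\cG$ and coin $\zeta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:unbiased}
For every $\bm P$ and every $g$, Algorithm~\ref{alg:decode} with a uniform coin returns $w\sim\bm P$. If $\bm P$ is spread, then $\min(R_a,R_b)\ge\Delta/2$.
\end{lemma}

\begin{proof}
An ordered pair $(a,b)$ of rivals is drawn with probability $P_aP_b/r(a)$. Given the unordered pair, the token drawn first therefore has law $\bm R$. The output has the same conditional law, so it is distributed as the first draw. The last claim holds because $r(a),r(b)\in[\Delta,1]$.
\end{proof}

Since the keys are independent, the whole text has the law given by the model. The detector does not know the decoder's list. It uses its own list $\cG'_t$ and computes the pivot $Y_t$:
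\begin{equation}
\label{eq:pivot}
\cG'_t=\{x:\ip{g_t}{v_x}>0\},\qquad
Y_t=\zeta_t\one_{\{\tilde w_t\in\cG'_t\}}+(1-\zeta_t)\one_{\{\tilde w_t\notin\cG'_t\}}.
\end{equation}
Under $H_0$ the pivots are i.i.d.\ uniform. The next lemma gives their law after editing, for any two lists.

\begin{lemma}
\label{lem:pivot}
Fix lists $\cG,\cG'$, and let $s,s':\cW\to\{\pm1\}$ equal $+1$ exactly on $\cG$ and $\cG'$, respectively. Sample $w$ by \eqref{eq:decoder} from a distribution $\bm R$ with list $\cG$. For a map $e:\cW\to\cW$, let $Y$ be the pivot of $e(w)$ with respect to $\cG'$. Put $\tau=\min(R_\cG,1-R_\cG)$. Then $Y$ has density
\[
1+c\,\big(\one_{\{y<\tau\}}-\one_{\{y>1-\tau\}}\big),\qquad
c=\frac{\Cov_{\bm R}(s,\,s'\circ e)}{4\tau(1-\tau)},
\]
where $c=0$ if $\tau=0$. If $\tau>0$, then $2c=\E[s'(e(w))\mid w\in\cG]-\E[s'(e(w))\mid w\notin\cG]$.
\end{lemma}

\begin{proof}
Let $T(y)=\E[s'(e(w))\mid\zeta=y]$. The density of $Y$ is $1+(T(y)-T(1-y))/2$. If $\tau=0$, then $T$ is constant. Otherwise $T$ equals the first conditional mean $T_+$ on $[0,R_\cG]$ and the second, $T_-$, on $(R_\cG,1]$. This gives the stated density with $2c=T_+-T_-$. Finally, $\Cov_{\bm R}(s,s'\circ e)=2\tau(1-\tau)(T_+-T_-)$.
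\end{proof}

\subsection{Detection}

Let $F_n$ be the empirical distribution function of the pivots. The sum test rejects when $\sum_tY_t$ is small. The HC test \citep{donoho} rejects when
\[
\mathrm{HC}_n=\sup_{0<y\le1/2}\sqrt n\,\frac{F_n(y)-y}{\sqrt{y(1-y)}}\ \ge\ \sqrt{3\log\log n}.
\]

\begin{theorem}
\label{thm:upper}
On any graph, use Algorithm~\ref{alg:decode} and the pivots \eqref{eq:pivot}.
\begin{enumerate}
\item The test that rejects when $F_n(\Delta/2)\ge\frac\Delta2\big(1+\frac{\eps\kappa}{2\pi}\big)$ has both errors at most $\exp\big(-n\eps^2\Delta\kappa^2/(32\pi^2)\big)$.
\item If $n\eps^2\Delta\kappa^2/\log\log n\to\infty$, then both errors of the HC test tend to $0$.
\end{enumerate}
\end{theorem}

Neither the decoder nor the HC test uses $\Delta$ or $\eps$.

\noindent\textbf{Optimality on Every Graph.} The scheme reduces each received token to one bit. A more elaborate watermark might use many colors, real-valued scores, or a code that ties different positions together. The next theorem limits what any of these can gain.

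\begin{theorem}
\label{thm:lower}
Let $\eps\le1/2$. On every graph, the two errors of any unbiased watermark sum to at least $1-(11\,n\eps^2\Delta\kappa^2)^{1/2}$. Moreover, for $\alpha\le1/4$,
\[
\frac{\log(1/\alpha)}{66\,\eps^2\Delta\kappa^2}\ \le\ n^*(\alpha)\ \le\
\left\lceil\frac{316\log(1/\alpha)}{\eps^2\Delta\kappa^2}\right\rceil .
\]
\end{theorem}

The proof reads the dual of the program \eqref{eq:margin} as an attack. The dual solution specifies which rivals the model offers, which synonyms the editor substitutes, and which filler tokens it uses.

\noindent\textbf{The Worst Graph.} We next ask how large $n^*(\alpha)$ can be when only $V$ and $D$ are known. Here we can treat every $\eps$, including pure synonym substitution.

\begin{theorem}
\label{thm:worst}
Let $k\ge1$, $D\in\{2k+1,2k+2\}$ and $\alpha\le1/4$.
\begin{enumerate}
\item Every graph on $V$ tokens has $\kappa^2\ge2V^{-1/k}$, and hence
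\[
n^*(\alpha)\le\left\lceil\frac{158\,V^{1/k}\log(1/\alpha)}{\eps^2\Delta}\right\rceil .
\]
\item For each $V\ge4(26k)^{2k}$ there is an explicit graph $\Gamma_{k,V}$ on $V$ tokens for which
\[
n^*(\alpha)\ge\frac{V^{1/k}\log(1/\alpha)}{2304\,k^2\eps^2\Delta}.
\]
On this graph, the two errors of any unbiased watermark sum to at least $1-(384\,k^2n\eps^2\Delta V^{-1/k})^{1/2}$.
\end{enumerate}
\end{theorem}

The cost is thus linear in $V$ when rivals are $3$ or $4$ steps apart, of order $\sqrt V$ when they are $5$ or $6$ steps apart, and so on. Theorems~\ref{thm:upper} and~\ref{thm:worst} together give the boundary.

\begin{corollary}[Detection boundary]
\label{cor:boundary}
Fix $k\ge1$, $D\in\{2k+1,2k+2\}$, $p\ge0$ and $q,v>0$. Let $\eps=n^{-p}$, $\Delta=n^{-q}$ and $V=\lfloor n^v\rfloor$.
\begin{enumerate}
\item If $2p+q+v/k<1$, then the errors of Algorithm~\ref{alg:decode} with the HC test tend to $0$ on every sequence of graphs.
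\item If $2p+q+v/k>1$, then on $\Gamma_{k,V}$ the errors of every unbiased watermark sum to at least $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem:aware}
Both lower bounds use models in which $\bm P_t$ puts masses $1-\Delta$ and $\Delta$ on two rivals $a_t,b_t$ that are fixed by the prompt. If the detector is told these pairs, one can use \eqref{eq:decoder} with $\cG_t=\{a_t\}$ and $\cG'_t=N(a_t)$. Then $c=1$ in Lemma~\ref{lem:pivot} for every synonym map, and the proof of Lemma~\ref{lem:test} gives errors at most $\exp(-n\eps^2\Delta/16)$. The factor $V^{1/k}$ therefore comes from the detector's ignorance of the model.
\end{remark}

\subsection{The Original Decoder: One List or Two}

Algorithm~\ref{alg:decode} changes the scheme of \citet{xie} in two ways: it draws a pair of rivals, and it separates the two lists. We now keep the original decoder \eqref{eq:decoder} and vary only the lists. With one list, no choice is robust.

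\begin{proposition}
\label{prop:one}
Take $\Gamma=\Gamma_{k,V}$, $D=2k+1$, $\Delta=1/3$ and $\eps=1$. There is a distribution over spread models and editors with the following property. Let $\cG_{1:n}$ be any random sequence of lists, independent of the model, the editor and the coins. Apply \eqref{eq:decoder} to $\bm P_t$ and compute the pivots with $\cG'_t=\cG_t$.
\begin{enumerate}
\item Given the lists, the pivots are independent and stochastically at least as large as $U[0,1]$. For every $n$ and every critical value, the power of the sum test and of HC is at most their size.
\item If the lists are i.i.d.\ with a law known to the editor, the editor can be modified so that the pivots are exactly i.i.d.\ uniform.
\end{enumerate}
\end{proposition}

The attack exploits the fact that \eqref{eq:decoder} also watermarks choices between synonyms. Swapping two synonyms of opposite colors reverses that part of the signal, and this can outweigh the part carried by rivals. With two lists, we can make the decoder's color of a token \emph{uncorrelated} with the detector's color of the same token and of each of its synonyms. The signal is then carried only by negative correlations between tokens that are further apart.

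\begin{theorem}
\label{thm:two}
Let $D\ge2k+1$. On every graph there are unit vectors $(u_a)_{a\in\cW}$ and $(v_x)_{x\in\cW}$ such that the decoder \eqref{eq:decoder}, with $\cG_t=\{a:\ip{g_t}{u_a}>0\}$ and the pivots \eqref{eq:pivot}, has the following guarantees.
\begin{enumerate}
\item With a suitable critical value, the sum test has both errors at most
\[
\exp\big(-n\eps^2\Delta^2/(256\pi^2k^2V^{1/k})\big).
\]
\item Restrict to spread models whose NTP distributions satisfy $1-\max_wP_{t,w}\le\delta$, where $\Delta\le\delta\le1/2$. Both errors of the HC test tend to $0$ if $n\eps^2\Delta^2/(\delta k^2V^{1/k}\log\log n)\to\infty$.
\end{enumerate}
\end{theorem}

The models in Remark~\ref{rem:aware} have $\delta=\Delta$. Hence, in the nearly deterministic regime $\delta=O(\Delta)$, a change of lists alone brings the original scheme to the optimal boundary of Corollary~\ref{cor:boundary}.

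\noindent\textbf{Practical Considerations.} Our keys are indexed by position, as in the theoretical setup of \citet{xie}. A key computed by hashing the preceding tokens would not survive the replacement of every token, and we do not treat insertions or deletions. The graph must be known when the vectors are chosen. It must contain every substitution that the user can make in the first editing step. The constants are not optimized, and for $k\ge2$ the graph $\Gamma_{k,V}$ is much larger than current token vocabularies. For a given thesaurus, the relevant quantity is its own margin $\kappa$.

\section{Conclusions}

The green list of the maximal coupling watermark can be chosen freely, and the detector need not share it. This freedom suffices to match every unbiased watermark under synonym substitution, up to a constant factor in text length. The optimal length is set by a semidefinite margin of the synonym graph, and in the worst case it grows as $V^{1/k}$. We have proved optimality on each individual graph only for $\eps\le1/2$. For larger $\eps$, our lower bound matches on the worst graph. We report no experiments, and the margins of real thesauri remain to be measured.

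\appendix
\section{Appendix}

\subsection{Robust Watermarking Schemes and Related Works}
\label{app:related}

\citet{huang} model edits by a perturbation graph on whole texts and express the optimal type II error for a given model as a linear program. \citet{pasa} obtain the optimum explicitly when edits stay inside the classes of a partition. Their key distribution depends on the model, and their detector approximates it with a surrogate model. \citet{lattimore} gives nearly matching bounds for model-agnostic detection of unedited text. Our lower bounds, like his, draw the NTP distributions independently from a prior.

\citet{liu}, \citet{hou} and \citet{yossef} obtain robustness from pretrained semantic embeddings. \citet{mazor} construct undetectable watermarks that tolerate random substitutions at any rate below $1/2$. Choosing between two sampled candidates, as Algorithm~\ref{alg:decode} does, is used there and in \citet{dathathri}. \citet{sand} remove watermarks by a quality-preserving random walk that is run until it mixes. Our editor takes only one step per token.

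Several tools in the proofs come from elsewhere. The duality between margins and hard distributions is familiar from communication complexity \citep{linial}. Hashing the two sides of a comparison differently is the idea of asymmetric hashing \citep{alsh}, and randomized labels that tell near vertices from far ones are studied as distance sketches \citep{esperet}. The exponent $1/k$ arises from the ball-growing argument behind spanners and distance oracles \citep{awerbuch,thorup}. Cayley graphs built from BCH codes were used by \citet{alon} to combine small eigenvalues with the absence of triangles. The telescoping in Lemma~\ref{lem:tensor} is the standard converse argument for channels whose state is known to the encoder \citep{gp}.

\subsection{Proofs for the Detection Scheme}

\subsubsection{From One Token to the Whole Text.}

Consider any unbiased decoder $w_t=\mathcal S(\bm P_t,\xi_t)$ with i.i.d.\ keys and fresh private randomness at each step. Let $Y(x,\xi_t)$ be a pivot that is uniform on $[0,1]$ for each fixed token $x$. For $0<\delta\le1$, a \emph{$\delta$-score} is a function $h(y)=\omega([y,1])$, where $\omega$ is a measure on $(0,\delta]$ of mass at most $1$. Thus $0\le h\le1$ and $\bar h:=\int_0^1h\le\delta$.

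\begin{lemma}
\label{lem:test}
Let $h$ be a $\delta$-score, let $0<\gamma\le\delta$, and let $\cP$ be a class of NTP distributions. Suppose that for all $\bm P\in\cP$ and all synonym maps $e$,
\begin{equation}
\label{eq:drift}
\E\,h\big(Y(e(w),\xi_1)\big)\ge\bar h+\gamma,\qquad w=\mathcal S(\bm P,\xi_1).
\end{equation}
Over models with NTP distributions in $\cP$ and over all editors, the test that rejects when $\sum_th(Y_t)\ge n(\bar h+\eps\gamma/2)$ has both errors at most $\exp(-n\eps^2\gamma^2/(16\delta))$. If $\delta\le1/2$ and $n\eps^2\gamma^2/(\delta\log\log n)\to\infty$, then both errors of the HC test tend to $0$.
\end{lemma}

\begin{proof}
Put $\ell=\eps\gamma/(4\delta)\le1/4$. Under $H_0$,
\[
\E e^{\ell h(Y_t)}\le\exp\big(\bar h(e^\ell-1)\big)\le\exp(\ell\bar h+\delta\ell^2).
\]
By Markov's inequality, the type I error is at most $\exp(n\delta\ell^2-n\ell\eps\gamma/2)$, which is the stated bound.

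Under the alternative, condition on the filler text. Let $\psi=e^{-\ell h}$ and
\[
A(\bm P,w,x)=\E\big[\psi(Y(x,\xi_1))\mid\mathcal S(\bm P,\xi_1)=w\big].
\]
Since $\bm P_t$ is a function of $w_{1:t-1}$, the keys are conditionally independent given $w_{1:n}$, and the conditional law of $\xi_t$ depends only on $(\bm P_t,w_t)$. Given $w_{1:n}$, the editor's actions are independent of the keys. Hence
\[
\E\prod_t\psi(Y_t)=\E\prod_tA(\bm P_t,w_t,\tilde w_t)
\le\E\prod_t\Big[(1-\eps)A(\bm P_t,w_t,w_t^\circ)+\eps\max_{x\in N(w_t)}A(\bm P_t,w_t,x)\Big].
\]
For fixed $\bm P_t$, the maximizers define a synonym map. We have $\psi\le1-(1-e^{-\ell})h$ by convexity. So by \eqref{eq:drift}, the mean of the $t$th factor given $w_{1:t-1}$ is at most
\[
1-(1-e^{-\ell})(\bar h+\eps\gamma)\le\exp\big(-\ell(\bar h+\eps\gamma)+\delta\ell^2\big),
\]
where we used $1-e^{-\ell}\ge\ell-\ell^2/2$ and $\bar h+\eps\gamma\le2\delta$. Markov's inequality now gives the same bound for the type II error.

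For HC, observe that $n^{-1}\sum_th(Y_t)-\bar h=\int(F_n(y)-y)\,\omega(dy)$. Whenever the first test rejects, we therefore have $\sup_{0<y\le\delta}(F_n(y)-y)\ge\eps\gamma/2$, and so $\mathrm{HC}_n\ge\eps\gamma\sqrt{n/(4\delta)}$. This eventually exceeds $\sqrt{3\log\log n}$. Under $H_0$, $\mathrm{HC}_n/\sqrt{2\log\log n}\to1$ in probability \citep[Theorem~1.1]{donoho}.
\end{proof}

\subsubsection{Detection from the Margin.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=\Delta/2$ and $h=\one_{[0,\delta]}$. Fix a spread $\bm P$ and a synonym map $e$. Condition on the pair $(a,b)$, which is independent of the key. Given $g$, Lemma~\ref{lem:pivot} applies with $\tau\ge\delta$ and
\[
c=\tfrac12\sgn\ip g{u_{ab}}\,\big(\sgn\ip g{v_{e(a)}}-\sgn\ip g{v_{e(b)}}\big).
\]
The derivative of $\arcsin$ is at least $1$, so \eqref{eq:arcsin} and \eqref{eq:margin} give
\[
\E_g\,c=\tfrac1\pi\big(\arcsin\ip{u_{ab}}{v_{e(a)}}-\arcsin\ip{u_{ab}}{v_{e(b)}}\big)\ge\kappa/\pi .
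\]
Thus \eqref{eq:drift} holds with $\gamma=\delta\kappa/\pi\le\delta$, and Lemma~\ref{lem:test} gives both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}, part 1]
Let $\phi_{a,j}=|B(a,j)|^{-1/2}\one_{B(a,j)}\in\mathbb R^{\cW}$. For $1\le j\le k$, let $j_1$ be the odd element of $\{j-1,j\}$ and $j_0$ the even one. Define the unit vectors
\[
u_a=k^{-1/2}\bigoplus_{j=1}^k\phi_{a,j_1},\qquad v_x=k^{-1/2}\bigoplus_{j=1}^k\phi_{x,j_0}.
\]
Suppose that $x\in N(a)$. Let $C_j=B(a,j)$ for odd $j$ and $C_j=B(x,j)$ for even $j$. Then $\{x\}=C_0\subseteq C_1\subseteq\dots\subseteq C_k$. By the inequality of arithmetic and geometric means,
\[
\ip{u_a}{v_x}=\frac1k\sum_{j=1}^k\sqrt{\frac{|C_{j-1}|}{|C_j|}}\ge|C_k|^{-1/(2k)}\ge V^{-1/(2k)} .
\]
Now let $a,b$ be rivals. Every $x'\in N(b)$ has $d(a,x')\ge2k>j_0+j_1$, so $\ip{u_a}{v_{x'}}=0$. The same holds with $a$ and $b$ exchanged. Also $\ip{u_a}{u_b}=0$, because $d(a,b)>2k$. Hence $u_{ab}=(u_a-u_b)/\sqrt2$ is a unit vector that satisfies \eqref{eq:margin} with $\sqrt2\,V^{-1/(2k)}$ in place of $\kappa$. The bound on $n^*(\alpha)$ follows from Theorem~\ref{thm:upper} and $16\pi^2<158$.
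\end{proof}

\subsection{Proofs of Undetectability}

\subsubsection{Reduction to a Single Position.}

Both lower bounds use the following experiment. A \emph{state} is a tuple $\theta=(a,b,\eta,\eta')$, where $a,b$ are rivals and $\eta,\eta'$ are distributions on $N(a)$ and $N(b)$, respectively. Fix a finitely supported distribution $\Pi$ on states and a distribution $\mu$ on $\cW$. Draw $\theta_1,\dots,\theta_n$ i.i.d.\ from $\Pi$, independently of the key.

Whatever the prefix, $\bm P_t$ gives mass $1-\Delta$ to $a_t$ and mass $\Delta$ to $b_t$. This model is spread. The editor replaces $a_t$ by a sample from $\eta_t$ and $b_t$ by a sample from $\eta'_t$, and its filler tokens are i.i.d.\ from $\mu$. Let $J_t=\one_{\{w_t=b_t\}}$. Given the key, the states and $J_{1:n}$, the received tokens $X_t=\tilde w_t$ are independent outputs of the channel
\begin{equation}
\label{eq:channel}
X\mid(\theta,J)\ \sim\ (1-\eps)\mu+\eps\big((1-J)\eta+J\eta'\big).
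\end{equation}
We write $\KL(X\|\nu)$ for the relative entropy of the law of $X$ with respect to $\nu$.

\begin{lemma}
\label{lem:tensor}
Suppose that there are a distribution $\nu$ on $\cW$ and a constant $C$ such that, for every joint law of $(\theta,J)$ with $\theta$ in the support of $\Pi$, the output of \eqref{eq:channel} satisfies
\begin{equation}
\label{eq:single}
\KL(X\|\nu)\le\KL(\theta\|\Pi)+C\,\bP(J=1).
\end{equation}
Then the two errors of any unbiased watermark sum to at least $1-\sqrt{Cn\Delta/2}$. Moreover, $n^*(\alpha)\ge\log(1/\alpha)/(3C\Delta)$ for $\alpha\le1/4$.
\end{lemma}

\begin{proof}
Condition on the key $\xi$, and let $H_t$ be the relative entropy of $(X_{1:t},\theta_{t+1:n})$ with respect to $\nu^{\otimes t}\otimes\Pi^{\otimes(n-t)}$. The states are independent of the key, so $H_0=0$. Put $U=(X_{1:t-1},\theta_{t+1:n})$. Given $U$, the token $X_t$ is still obtained from $(\theta_t,J_t)$ through \eqref{eq:channel}. The chain rule and \eqref{eq:single} give
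\[
H_t-H_{t-1}=\E_U\big[\KL\big((X_t\mid U)\,\|\,\nu\big)-\KL\big((\theta_t\mid U)\,\|\,\Pi\big)\big]\le C\,\bP(J_t=1\mid\xi).
\]
Unbiasedness gives $\bP(J_t=1)=\Delta$. Sum over $t$ and average over $\xi$. The relative entropy of $(\xi,X_{1:n})$ with respect to $\mathrm{Law}(\xi)\otimes\nu^{\otimes n}$ is then at most $Cn\Delta$.

The first of these laws is a mixture of alternatives, and the second is a mixture of nulls. Pinsker's inequality gives the first claim. If both errors are at most $\alpha\le1/4$, the data processing inequality gives
\[
Cn\Delta\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac13\log\frac1\alpha .\qedhere
\]
\end{proof}

\subsubsection{An Arbitrary Graph.}

For a state $\theta=(a,b,\eta,\eta')$, let $\theta^*=(b,a,\eta',\eta)$. For a function $f$ on states, let $f^*(\theta)=f(\theta^*)$.

\begin{lemma}
\label{lem:dual}
There are a finitely supported distribution $\Pi$ on states, invariant under $\theta\mapsto\theta^*$, and a distribution $\mu$ on $\cW$ such that
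\begin{equation}
\label{eq:dual}
\E_\Pi\ip{\eta-\eta'}{h}^2\le\kappa^2\sum_x\mu_xh_x^2\qquad\text{for all }h\in\mathbb R^{\cW}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the convex hull of the matrices $(\eta-\eta')(\eta-\eta')^\top$ over all states. Let $\mathcal M$ be the set of positive semidefinite matrices with unit diagonal. Both sets are compact and convex. If $M\in\mathcal M$ is the Gram matrix of $(v_x)$, then $\min_{Z\in\mathcal Z}\ip ZM$ is the smallest squared distance between the convex hulls attached to two rivals. This is at most $\kappa^2$. By the minimax theorem, some $Z\in\mathcal Z$ satisfies $\ip ZM\le\kappa^2$ for all $M\in\mathcal M$.

Semidefinite duality gives
\[
\max_{M\in\mathcal M}\ip ZM=\min\Big\{\sum_xm_x:\ \mathrm{diag}(m)\succeq Z\Big\},
\]
and the minimum is attained because $M=I$ is strictly feasible. A minimizer has $m\ge0$, since $Z\succeq0$. Increase $m$ if necessary so that $\sum_xm_x=\kappa^2$, and set $\mu=m/\kappa^2$. Writing $Z$ as a finite convex combination defines $\Pi$. We may symmetrize $\Pi$, because $\theta$ and $\theta^*$ give the same matrix.
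\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from Theorem~\ref{thm:upper} and $32\pi^2<316$. For the lower bounds, take $\Pi$ and $\mu$ from Lemma~\ref{lem:dual}. In this proof, $\E$ denotes expectation under $\Pi$. Let $\bar\eta=\E\eta$ and $\nu=(1-\eps)\mu+\eps\bar\eta$. By Lemma~\ref{lem:tensor}, it suffices to prove \eqref{eq:single} with $C=22\eps^2\kappa^2$.

Let $f$ be the density of $\theta$ with respect to $\Pi$, and let $\beta(\theta)=\bP(J=1\mid\theta)$, so that $\bP(J=1)=\E f\beta$. Split $f=f_0+f_1$ with $f_0=\min(f,11)$, and set
\[
\rho=\eps\,\E[f_0\beta(\eta'-\eta)],\qquad \tilde f=f-f_1\beta+(f_1\beta)^*\ge0 .
\]
The law of $X$ is $\nu'=(1-\eps)\mu+\eps\E[f\eta+f\beta(\eta'-\eta)]$. By the symmetry of $\Pi$,
\[
\nu'-\nu=\rho+\eps\big(\E[\tilde f\eta]-\bar\eta\big).
\]

Let $\Phi(t)=t\log t-t+1$. Define $\Psi(u)=\Phi(1+u)$ for $u\ge0$ and $\Psi(u)=u^2$ for $u<0$. Then $\Psi$ is convex on $\mathbb R$ and $\Psi(u)\le u^2$. Also $\Phi(t)\le\Psi(t-1)\le2\Phi(t)$ for $t\ge0$, since $(t-1)^2/2\le\Phi(t)\le(t-1)^2$ on $[0,1]$. Two applications of Jensen's inequality give
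\begin{align}
\KL(X\|\nu)\le\sum_x\nu_x\Psi\Big(\frac{\nu'_x-\nu_x}{\nu_x}\Big)
&\le\sum_x(1-\eps)\mu_x\Psi\Big(\frac{\rho_x}{(1-\eps)\mu_x}\Big)
+\eps\sum_x\bar\eta_x\Psi\Big(\frac{\E[\tilde f\eta_x]}{\bar\eta_x}-1\Big)\notag\\
&\le\frac1{1-\eps}\sum_x\frac{\rho_x^2}{\mu_x}+\eps\,\E\Psi(\tilde f-1).\label{eq:split}
\end{align}
Terms with a zero denominator are omitted, and their numerators vanish. For $\mu_x=0$, this follows from \eqref{eq:dual} with $h=\one_{\{x\}}$.

To bound the first term, take $h_x=\rho_x/\mu_x$. The Cauchy--Schwarz inequality and \eqref{eq:dual} give
\[
\sum_x\frac{\rho_x^2}{\mu_x}=\eps\,\E\big[f_0\beta\ip{\eta'-\eta}h\big]
\le\eps\kappa\,(11\,\E f\beta)^{1/2}\Big(\sum_x\frac{\rho_x^2}{\mu_x}\Big)^{1/2}.
\]
Since $\eps\le1/2$, the first term of \eqref{eq:split} is at most $22\eps^2\kappa^2\,\bP(J=1)$.

For the second term, we claim that $\E\Psi(\tilde f-1)\le2\E\Phi(f)$. We check this on each pair $\{\theta,\theta^*\}$. Let $t\ge t'$ be the two values of $f$ on the pair. If $t\le11$, then $\tilde f=f$ there, and we use $\Psi(\cdot-1)\le2\Phi$. If $t>11$, the two values of $\tilde f$ are nonnegative and sum to $t+t'$. By convexity, their total contribution is at most
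\[
\Psi(-1)+\Psi(t+t'-1)=1+\Phi(t+t')\le\Phi(t)+\Phi(t')+(t+t')\log2\le2\Phi(t)+\Phi(t').
\]
The last step uses $\Phi(t)\ge t(\log t-1)\ge2t\log2$, which holds because $11>4e$. This proves the claim. The second term of \eqref{eq:split} is therefore at most $2\eps\,\E\Phi(f)\le\KL(\theta\|\Pi)$, and \eqref{eq:single} follows.
\end{proof}

\subsubsection{The Graph $\Gamma_{k,V}$.}

Let $m$ be the largest power of $2$ with $4m^k\le V$, and put $\lambda=2k/\sqrt m$. Then $m>\frac12(V/4)^{1/k}$. For $V\ge4(26k)^{2k}$, this gives
\begin{equation}
\label{eq:lambda}
\lambda\le1/9,\qquad\lambda^2\le32k^2V^{-1/k}.
\end{equation}
Let $\Tr:\F_m\to\F_2$ be the trace. In the additive group $H=\F_2\times\F_m^k\times\F_2$, define
\[
\sigma(x)=\big(1,\,x,\,x^3,\dots,x^{2k-1},\,\Tr(x^{2k+1})\big)\quad(x\in\F_m),\qquad z=(0,\dots,0,1).
\]
The graph $\Gamma_{k,V}$ joins each $a\in H$ to every $a+\sigma(x)$, and it has $V-4m^k$ further isolated vertices. Below, $\sigma$ and $\sigma'$ denote independent uniformly random generators. For a character $\chi$ of $H$, write $\lambda_\chi=\E\chi(\sigma)$.

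\begin{lemma}
\label{lem:graph}
For all $a\in H$, $d(a,a+z)\ge2k+2$. If $\chi(z)=-1$, then $|\lambda_\chi|\le\lambda$.
\end{lemma}

\begin{proof}
Consider a walk from $a$ to $a+z$. Let $A\subseteq\F_m$ be the set of $x$ for which $\sigma(x)$ is used an odd number of times. Since $z\ne0$, the set $A$ is nonempty. The first $k+1$ coordinates show that $\sum_{x\in A}x^j=0$ for $j=0$ (with $0^0=1$) and for odd $j\le2k-1$. Squaring extends this to all $0\le j\le2k$. If $|A|\le2k+1$, this contradicts the invertibility of the Vandermonde matrix $(x^j)_{0\le j<|A|,\,x\in A}$. So the walk has at least $2k+2$ steps.

If $\chi(z)=-1$, then $\chi(\sigma(x))=\pm(-1)^{\Tr Q(x)}$, where the sign is fixed and $Q\in\F_m[x]$ has degree $2k+1$. Weil's bound states that $|\sum_{x\in\F_m}(-1)^{\Tr Q(x)}|\le(\deg Q-1)\sqrt m$ whenever $\deg Q$ is odd \citep[Theorem~5.38]{lidl}. This gives the second claim.
\end{proof}

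\begin{proof}[Proof of Theorem~\ref{thm:worst}, part 2]
Index the states by $a\in H$. Take $b=a+z$, and let $\eta,\eta'$ be the laws of $a+\sigma$ and $b+\sigma$. Let $\Pi,\mu,\nu$ all be uniform on $H$. By Lemma~\ref{lem:tensor} and \eqref{eq:lambda}, it suffices to prove \eqref{eq:single} with $C=24\eps^2\lambda^2$.

For a function $F$ on $H$, let $\E F$ be its average, and put $F^*(a)=F(a+z)$ and $F_\pm=(F\pm F^*)/2$. For a density $F$, let $\Ent F=\E F\log F$. The function $\varphi(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$ equals $\sum_{j\ge1}u^{2j}/(2j(2j-1))$, so it lies between $u^2/2$ and $u^2\log2$ on $[-1,1]$. Since $\Ent F-\Ent F_+=\E[F_+\varphi(F_-/F_+)]$, we get
\begin{equation}
\label{eq:evenodd}
\frac12\,\E\frac{F_-^2}{F_+}\le\Ent F-\Ent F_+\le\frac34\,\E\frac{F_-^2}{F_+},
\end{equation}
with $0/0=0$. Define the symmetric Markov operator $KF(x)=\eps\E_\sigma F(x+\sigma)+(1-\eps)\E F$. It commutes with $*$. By Lemma~\ref{lem:graph}, $\E(Ku)^2\le\eps^2\lambda^2\E u^2$ whenever $u^*=-u$.

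Let $f$ be the density of $a$, and let $\beta(a)=\bP(J=1\mid a)$. Then $a+Jz$ has density $\tilde f=f-f\beta+(f\beta)^*$, and $X$ has density $K\tilde f$. Note that $\tilde f_+=f_+$. Set $u=\tilde f_-/\sqrt{f_+}$, so that $u^*=-u$ and $u^2\le f_+$.

Fix $x\in H$, and put $c=\sqrt{Kf_+(x)}$ and $L(x)=K[(\sqrt{f_+}-c)^2](x)$. Write $\tilde f_-=cu+(\sqrt{f_+}-c)u$. The Cauchy--Schwarz inequality and $K[u^2](x)\le c^2$ give $|K\tilde f_-(x)|\le c\,(|Ku(x)|+\sqrt{L(x)})$. Therefore
\[
\frac34\,\frac{(K\tilde f_-)^2}{Kf_+}\le\frac34\big(|Ku|+\sqrt L\big)^2\le3(Ku)^2+L .
\]
Next, $(\sqrt t-c)^2\le t\log(t/c^2)-t+c^2$ for $t\ge0$ and $c>0$, while $L(x)=0$ if $c=0$. It follows that $L\le K[f_+\log f_+]-Kf_+\log Kf_+$, and so $\E L\le\Ent f_+-\Ent Kf_+$. The upper bound in \eqref{eq:evenodd}, applied to $K\tilde f$, now yields
\begin{equation}
\label{eq:cayley}
\KL(X\|\nu)=\Ent K\tilde f\le\Ent Kf_++3\E(Ku)^2+\E L\le\Ent f_++3\eps^2\lambda^2\E u^2 .
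\end{equation}

Finally, $\tilde f_-=f_-+(f\beta)^*-f\beta$. The quantity $|(f\beta)^*-f\beta|$ is at most $2f_+$, and it is also at most $(f\beta)^*+f\beta$. With the lower bound in \eqref{eq:evenodd}, this gives
\[
\E u^2\le2\,\E\frac{f_-^2}{f_+}+8\,\E f\beta\le4(\Ent f-\Ent f_+)+8\,\bP(J=1).
\]
Since $12\eps^2\lambda^2\le1$, substituting into \eqref{eq:cayley} gives $\KL(X\|\nu)\le\Ent f+24\eps^2\lambda^2\,\bP(J=1)$. As $\Ent f=\KL(\theta\|\Pi)$, this is \eqref{eq:single}.
\end{proof}

\subsection{Proofs for the Original Decoder}

\subsubsection{One List.}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Independently at each position, draw a uniform $a\in H$ and generators $\sigma,\sigma'$. Let $\bm P_t$ be uniform on the three distinct tokens $a$, $a+\sigma$ and $a+z$. By Lemma~\ref{lem:graph}, the third is at distance at least $2k+1$ from the other two, so the model is spread. The editor's map $e$ swaps $a$ with $a+\sigma$ and sends $a+z$ to $a+z+\sigma'$.

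Condition on the lists, so that the pivots are independent. At each position, $\tau\in\{0,1/3\}$. By Lemma~\ref{lem:pivot}, the pivot has density $1+\bar c\,(\one_{\{y<1/3\}}-\one_{\{y>2/3\}})$, where $\bar c=\frac98\E\Cov_{\bm P_t}(s,s\circ e)$ and the expectation is over $a,\sigma,\sigma'$. The covariance equals
\begin{multline*}
\tfrac13\big[2s(a)s(a+\sigma)+s(a+z)s(a+z+\sigma')\big]\\
-\tfrac19\big[s(a)+s(a+\sigma)+s(a+z)\big]\big[s(a)+s(a+\sigma)+s(a+z+\sigma')\big].
\end{multline*}
Expanding $s$ on $H$ as $\sum_\chi\hat s(\chi)\chi$, we obtain
\[
8\bar c=\sum_\chi\hat s(\chi)^2\big[6\lambda_\chi-2-\chi(z)(1+\lambda_\chi)^2\big].
\]
If $\chi(z)=1$, the bracket equals $-(1-\lambda_\chi)(3-\lambda_\chi)\le0$. If $\chi(z)=-1$, it equals $\lambda_\chi^2+8\lambda_\chi-1$, which is negative because $|\lambda_\chi|\le1/9$. So $\bar c\le0$ for every list, and the pivot is stochastically at least as large as $U[0,1]$. Decreasing a pivot never turns a rejection by the sum test or by HC into an acceptance. This proves part 1.

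For part 2, average $\bar c$ over the list as well. Leaving the token unedited gives a density of the same form, with coefficient $\frac98\E\Var_{\bm P_t}(s)\ge0$. The editor applies $e$ independently at each position, with the probability that makes the average of the two coefficients zero.
\end{proof}

\subsubsection{Two Lists.}

\begin{lemma}
\label{lem:kernel}
Let $\Lambda=2kV^{1/(2k)}$. On every graph there are unit vectors $u_a,v_x$ such that $\ip{u_a}{v_x}\le0$ for all $a,x$, with $\ip{u_a}{v_x}=0$ if $d(a,x)\le1$ and $\ip{u_a}{v_x}\le-1/\Lambda$ if $d(a,x)\ge2k$.
\end{lemma}

\begin{proof}
For $1\le j\le k$ and tokens $c,c'$, let $I_j(c)$ be the indicator of $|B(c,j)|\le V^{j/k}$, and let $I'_j(c')$ be the indicator of $|B(c',j-1)|\ge V^{(j-1)/k}$. Define
\[
L_j(c,c')=I_j(c)\,I'_j(c')\left(1-\frac{|B(c,j)\cap B(c',j-1)|}{|B(c',j-1)|}\right)\ge0 .
\]
With $t=V^{(2j-1)/(4k)}$, this is the inner product of the vectors
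\[
I_j(c)\,\big(1,\,-t^{-1}\one_{B(c,j)}\big)\qquad\text{and}\qquad
I'_j(c')\,\big(1,\ t\,|B(c',j-1)|^{-1}\one_{B(c',j-1)}\big).
\]
Each has squared norm at most $1+V^{1/(2k)}\le\Lambda/k$.

Given $a$ and $x$, let $c_j=a$ for odd $j$ and $c_j=x$ for even $j$. Put $L(a,x)=\sum_{j=1}^kL_j(c_j,c_{j-1})$. If $d(a,x)\le1$, then $B(c_{j-1},j-1)\subseteq B(c_j,j)$ for all $j$, so $L(a,x)=0$. If $d(a,x)\ge2k$, take the least $j\ge1$ with $I_j(c_j)=1$, which exists because $I_k\equiv1$. Then $I'_j(c_{j-1})=1$, by minimality if $j>1$ and trivially if $j=1$. The two balls are disjoint, so $L(a,x)\ge1$.

Concatenating over $j$ writes $L(a,x)$ as the inner product of a vector that depends only on $a$ and a vector that depends only on $x$. Both have squared norm at most $\Lambda$. Divide both by $\sqrt\Lambda$ and negate the first. Then pad them to unit length, using one new coordinate for the $u_a$ and another for the $v_x$. The result satisfies $\ip{u_a}{v_x}=-L(a,x)/\Lambda$.
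\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Use the vectors of Lemma~\ref{lem:kernel}, and let $M_{ax}=\E_g[s(a)s'(x)]=\frac2\pi\arcsin\ip{u_a}{v_x}$. Fix a spread $\bm P$ and a synonym map $e$. We have $M_{a,e(a)}=0$ and $M_{b,e(a)}\le0$ for all $a,b$. If $b$ is a rival of $a$, then $d(b,e(a))\ge2k$, so $M_{b,e(a)}\le-2/(\pi\Lambda)$. Therefore
\[
\E_g\Cov_{\bm P}(s,s'\circ e)=\sum_{a,b}P_aP_b\big(M_{a,e(a)}-M_{b,e(a)}\big)\ge\frac{2\Delta}{\pi\Lambda}.
\]

For part 1, use the $1$-score $h(y)=1-y$, which gives the sum test. For part 2, use $h(y)=(1-2y)\one_{\{y\le\delta\}}$. This is a $\delta$-score, with $\omega$ equal to twice Lebesgue measure on $(0,\delta]$ plus an atom of mass $1-2\delta$ at $\delta$. In part 2, one color class always has mass at least $1-\delta$, so $\tau\le\delta$. In both cases, Lemma~\ref{lem:pivot} gives
\[
\E[h(Y)\mid g]-\bar h=c\int_0^\tau(1-2y)\,dy=\tfrac14\Cov_{\bm P}(s,s'\circ e).
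\]
Thus \eqref{eq:drift} holds with $\gamma=\Delta/(2\pi\Lambda)=\Delta/(4\pi kV^{1/(2k)})\le\Delta$, and Lemma~\ref{lem:test} completes the proof.
\end{proof}

\end{document}
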